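# A SHORT PROOF OF PRICE-DEPENDENT STOPPING FOR AVERAGE-REWARD POLICY VERIFICATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A controller whose loss lies just below a tolerance can take many observations to certify. The main allocation theorem for decision-certified residual sampling gives the leading constant of this cost, for a price-tracking sampler and for uniform sampling. We reprove the full theorem from one deterministic estimate: enlarging the confidence radii increases the certificate by a fixed linear form in the enlargement, up to a small relative error. The estimate follows from the classical performance-difference identity and the fact that radii of balls add. Consistency of the prices is a special case. Moving empirical centers are handled by enclosing the confidence set between two balls about the true model. The proof uses no derivatives or Taylor remainders, and only one concentration inequality.

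## 1 INTRODUCTION

An operator has a controller, a log of past transitions, and a simulator that can sample any state–action pair. The controller will be accepted once its worst plausible gain is close to the best plausible gain of any policy. Each pair can be given a price, namely the reduction in this gap when that pair's confidence ball is shrunk. Anonymous (2026), hereafter the DCR paper, determines how many observations are needed when sampling follows these prices. We give a simpler proof of that result, its Theorem 4.2.

The original proof contains two perturbation analyses. One expands the observed certificate about the true model, then controls the terms from empirical centers and the quadratic remainders. The other integrates gradients to show that the prices converge. Both are really statements about changing radii. A price changes one radius by definition, and an error in a center can be absorbed by changing its radius in either direction.

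**Contributions.** First, we prove a relative estimate for an arbitrary small increment of the radii (Lemma 3.1), which replaces both analyses. Second, we deduce both stopping constants and their comparison (Theorem 4.1) without additional assumptions. The argument also allows a randomized incumbent. Appendices A–C contain the entire proof and assume no result of the DCR paper.

The certificate, sampler, and stopping theorem are due to the DCR paper. Performance-difference formulas (Schweitzer, 1968; Cao & Guo, 2004), cumulative tracking (Garivier & Kaufmann, 2016), and our first-passage argument (Chow & Robbins, 1965) are standard. Section 5 identifies the steps that we inherit.

## 2 PROBLEM AND OBSERVATIONS

Consider an MDP with $S$ states, $d=SA$ rows $i=(s,a)$, and known rewards $r\in[0,1]^d$. A *kernel* $K$ assigns a successor distribution $K_i$ to every row. It is *positive* if all its entries are positive. For a positive kernel and a stationary policy $\nu$, let $u^\nu(K)$ be the stationary state–action occupancy and $g^\nu(K)=r^\top u^\nu(K)$ the gain. The bias $h=h^\nu(K)$ vanishes at a reference state and satisfies

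$$g^\nu(K)+h_s=\sum_a\nu(a\mid s)\,\big(r_{sa}+K_{sa}^\top h\big)\qquad\text{for all }s. \tag{1}$$

These quantities solve nonsingular linear systems, so they are continuous in $K$.

The true kernel $P$ is positive and has a unique optimal deterministic policy $\psi$. The incumbent $\pi$ is a stationary policy that may depend on the historical data and is then held fixed. Its loss is $\Delta_\pi=g^\psi(P)-g^\pi(P)$. With $\operatorname{span}(h)=\max_sh_s-\min_sh_s$, put

$$w_i^\nu=\tfrac12\,u_i^\nu(P)\operatorname{span}\big(h^\nu(P)\big),\qquad w=w^\psi+w^\pi .$$

As in the DCR paper, we assume $w\neq0$.

**The certificate.** For a kernel $p$ and radii $b\in[0,\infty)^d$, let

$$B(p,b)=\{\text{kernels }K:\ \|K_i-p_i\|_1\le b_i\text{ for all }i\}.$$

The stationary occupancies of a kernel form the polytope

$$\mathcal O(K)=\Big\{u\ge0:\ \sum_iu_i=1,\quad \sum_au_{sa}=\sum_iu_iK_i(s)\ \text{ for all }s\Big\}.$$

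Let $\mathcal O_\pi(K)$ be the subset on which $u_{sa}=\pi(a\mid s)\sum_{a'}u_{sa'}$. The certificate is

$$C(p,b)=\max_{K\in B(p,b)}\ \max_{u\in\mathcal O(K)}r^\top u\ \ -\ \min_{K\in B(p,b)}\ \min_{u\in\mathcal O_\pi(K)}r^\top u. \tag{2}$$

These are the two flow programs of the DCR paper, with each flow row written as $y_i=u_iK_i$. The definition shows that $C$ is *monotone*: if $B(p,b)\subseteq B(p',b')$, then $C(p,b)\le C(p',b')$.

**Historical and new observations.** Row $i$ has a stream of independent successors with law $P_i$. The history reveals a finite prefix of length $n_{0,i}$, and each request for the row reveals the next element. Let $\widehat P_i(n)$ be the empirical law of the first $n$ elements. Its confidence radius is

$$b_P(n)=\min\left\{2,\sqrt{\frac{2\,[S\log2+\log(1/a_n)]}{n}}\right\},\qquad a_n=\frac{\delta}{2dn(n+1)}.$$

For $n=0$, use the uniform law and radius two. The level $\delta\in(0,1)$ is fixed, so

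$$b_P(n)\sim2\sqrt{(\log n)/n}. \tag{3}$$

Let $N_i(t)$ be the total count of row $i$ after $t$ new requests. Suppressing $t$, write $\widehat P_i=\widehat P_i(N_i(t))$ and $b_i=b_P(N_i(t))$. The observed certificate is $C_t=C(\widehat P,b)$.

## 3 AN ESTIMATE FOR RADIUS INCREMENTS

Near the true model, the effect of enlarging the radii hardly depends on the center or on the radii already present.

**Lemma 3.1 (Relative increment of the certificate).** *We have $C(P,0)=\Delta_\pi$. For every $\eta\in(0,1)$ there is $\rho>0$ such that*

$$(1-\eta)\,w^\top c\ \le\ C(p,b+c)-C(p,b)\ \le\ (1+\eta)\,w^\top c \tag{4}$$

*whenever $p$ is a kernel, $b,c\ge0$, and $\|p_i-P_i\|_1+b_i+c_i\le\rho$ for all $i$.*

*Proof idea.* Near $P$, the certificate is the maximum of $g^\psi$ plus the maximum of $-g^\pi$. The performance-difference identity shows that the best move of size $c$ improves either function by nearly $(w^\nu)^\top c$, from every nearby starting point. A move of size $b+c$ is a move of size $b$ followed by one of size $c$, so the maxima increase by that amount too. Appendix B gives the proof.

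## 4 FROM RADIUS INCREMENTS TO VERIFICATION TIME

Checks occur at times $t_1<t_2<\cdots$ with $t_{k+1}/t_k\to1$. The stopping time $\tau(\varepsilon)$ is the first check at which

$$C_t+\Big(1+\sum_iN_i(t)\Big)^{-1}\le\varepsilon .$$

The requests do not depend on $\varepsilon$, so all these stopping times are read from one infinite run.

**The samplers.** Fix $\kappa\in(0,1)$, and let $\mathbf 1_i$ be the $i$th unit vector. At each check, DCR-TRACK computes

$$\widehat w_i=\frac{C(\widehat P,b)-C(\widehat P,\,b-\kappa b_i\mathbf 1_i)}{\kappa b_i},\qquad \widehat q_i=\frac{\widehat w_i^{2/3}}{\sum_j\widehat w_j^{2/3}}. \tag{5}$$

It keeps $\widehat q$ until the next check. It uses uniform proportions before the first check and whenever all prices vanish.

Let $Q(t)$ be the sum of the proportion vectors in force at requests $1,\dots,t$, and let $M_i(t)=N_i(t)-n_{0,i}$. A request at time $t=j^2$ is *forced* and goes to row $1+(j\bmod d)$. Every other request goes to a row with the largest deficit $Q_i(t)-M_i(t-1)$.

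By *uniform sampling* we mean any rule with $N_i(t)/t\to1/d$ for every row. This covers round-robin sampling, least-filled sampling, and the preceding loop with uniform proportions.

**Theorem 4.1 (Price-dependent stopping; Theorem 4.2 of the DCR paper).** *In the setting of Section 2, put $T_m=8m^{-2}\log(1/m)$. With probability at least $1-\delta$, both of the following limits hold:*

$$\lim_{m\downarrow0}\frac{\tau_{\rm Track}(\Delta_\pi+m)}{T_m}=\Big(\sum_iw_i^{2/3}\Big)^3,\qquad \lim_{m\downarrow0}\frac{\tau_{\rm uniform}(\Delta_\pi+m)}{T_m}=d\Big(\sum_iw_i\Big)^2. \tag{6}$$

*The limiting ratio $\tau_{\rm Track}/\tau_{\rm uniform}$ is at most one, with equality exactly when all $d$ weights are equal.*

*Key argument.* The numerator of $\widehat w_i$ is an increment of the form (4), so $\widehat w\to w$. If $e_i=\|\widehat P_i-P_i\|_1\le b_i$ for all $i$, the triangle inequality gives

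$$B(P,b-e)\ \subseteq\ B(\widehat P,b)\ \subseteq\ B(P,b+e). \tag{7}$$

Since $e_i=o(b_i)$, applying (4) to the inner and outer balls yields $C_t-\Delta_\pi\sim w^\top b$. Appendix C combines these two facts with a count of the requests.

**Why the error is relative.** Under DCR-TRACK, a row of weight zero receives only $O(\sqrt t)$ observations. Its squared radius is then at least of order $(\log t)/\sqrt t$, which exceeds the leading term $\sqrt{(\log t)/t}$. An unrestricted quadratic remainder would therefore be too large. In (4) the error is a fraction of $w^\top c$, so these rows contribute nothing and unequal counts need no further treatment.

## 5 RELATED WORK AND IMPLICATIONS

The only earlier proof of Theorem 4.1 known to us is in Appendix G of the DCR paper, supported by its Appendices A and B. Table 1 compares the two arguments.

Table 1: Ingredients of the two proofs. Numbers in the middle column refer to the DCR paper.

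| Task | Original proof | Present proof |
|---|---|---|
| Identify programs with gains | Flow realization and recurrent classes (Lemma B.1, Proposition B.2) | Count the positive coordinates of a vertex |
| Perturb a gain | Derivative formula and uniform quadratic remainder | Exact identity and continuity |
| Control the observed excess | Two Taylor expansions, with center terms and remainders restricted to positive-weight rows (Lemma G.1) | Inclusion (7) and Lemma 3.1 |
| Show price consistency | A second argument integrating gradients (Lemma G.2) | A special case of Lemma 3.1 |
| Control the data | Hoeffding's inequality and the law of the iterated logarithm | Hoeffding's maximal inequality |
| Locate the stopping time | Upper and lower monotone comparison curves | Compare two consecutive checks |

Several steps come from the original. We retain its stability argument for $\psi$, its observation that zero bias span forces a constant reward, and its use of the buffer to exclude bounded stopping times. Its Lemma G.2 compares inner and outer optimizers in one row, which is the closest precursor of our composition of balls. Its Appendix H uses the exact gain identity and a dyadic maximal bound for separate finite-sample estimates. The tracking step is essentially unchanged and goes back to Lemma 7 of Garivier & Kaufmann (2016). Our contribution is to combine a relative estimate for all rows with (7), which removes the Taylor analysis altogether.

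The vertex argument is classical in linear programming for MDPs (Manne, 1960), and the $\ell_1$ deviation bound is of the type given by Weissman et al. (2003). In robust MDPs, Kumar et al. (2023) describe extremal kernels for norm balls in the discounted setting, where half the value span measures the effect of an $\ell_1$ radius. Yang et al. (2026) bound the loss of optimal average reward by the total-variation radius times the optimal bias span. Theorem 4.1 requires the two-sided, row-weighted estimate (4).

## 6 CONCLUSION

The prices and the observed excess are both controlled by increments of one monotone function. A single relative estimate for those increments gives the stopping constants. We have not treated the DCR paper's separate results on growing histories, unknown rewards, or completion in communicating models.

## A ONE EVENT FOR THE ROW STREAMS

We use the maximal form of Hoeffding's inequality (Hoeffding, 1963). If $Z_k$ are the partial sums of independent centered variables, each confined to an interval of length two, then $\mathbb P(\max_{k\le n}Z_k\ge x)\le \exp(-x^2/(2n))$ for $x>0$.

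**Lemma A.1 (Coverage and small center errors).** *Put $e_i(n)=\|\widehat P_i(n)-P_i\|_1$. With probability at least $1-\delta$, every row satisfies $e_i(n)\le b_P(n)$ for all $n\ge0$, and $e_i(n)=o(b_P(n))$.*

*Proof.* The quantity $k\,e_i(k)$ is the largest of the $2^S$ partial sums $k\,v^\top(\widehat P_i(k)-P_i)$ with $v\in\{-1,1\}^S$. Hence

$$\mathbb P\Big(\max_{k\le n}k\,e_i(k)\ge x\Big)\le2^S\exp\big(-x^2/(2n)\big).$$

Taking $x=nb_P(n)$ gives $\mathbb P(e_i(n)>b_P(n))\le a_n$ when $b_P(n)<2$. When $b_P(n)=2$, that event is empty. The failure probabilities sum to at most $d\sum_{n\ge1}a_n\le\delta$.

Taking $n=2^j$ and $x=2\sqrt{2^j\log j}$ gives the summable bound $2^Sj^{-2}$. By Borel–Cantelli, almost surely $e_i(k)\le\sqrt{8(\log j)/k}$ for all large $j$ and all $2^{j-1}<k\le2^j$. This is $o(b_P(k))$ by (3). □

The event involves only the streams. It therefore serves every sampler and every incumbent at once, and the rest of the proof is deterministic.

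## B PROOF OF THE INCREMENT ESTIMATE

*Proof of Lemma 3.1.* **Step 1: Choose the neighborhood.** Let $V$ be the set of real arrays $K$ whose rows sum to one and satisfy $\|K_i-P_i\|_1\le\rho$. For small $\rho$, continuity shows that every $K\in V$ is a positive kernel under which $\psi$ is the best deterministic policy. We may also require

$$(1-\eta)\,w_i^\nu\ \le\ \tfrac12\,u_i^\nu(K')\operatorname{span}\big(h^\nu(K)\big)\ \le\ (1+\eta)\,w_i^\nu \tag{8}$$

for all $K,K'\in V$, all rows $i$, and $\nu\in\{\psi,\pi\}$. If $w_i^\nu>0$, this is again continuity. If $w_i^\nu=0$, then either $\nu$ never selects row $i$, or $h^\nu(P)$ is constant. In the second case, (1) shows that $\nu$ has the same expected reward at every state, so $h^\nu(K)=0$ throughout $V$. In both cases the middle term of (8) vanishes.

**Step 2: Replace the programs by gains.** Let $K\in V$. One balance equation in $\mathcal O(K)$ is redundant, so a vertex has at most $S$ positive coordinates. Since $K$ is positive, balance gives every state positive mass. Each vertex therefore uses exactly one action per state and is the occupancy of a deterministic policy. Thus the inner maximum in (2) equals $g^\psi(K)$. Uniqueness of the stationary law gives $\mathcal O_\pi(K)=\{u^\pi(K)\}$. Consequently, whenever $B(p,b)\subseteq V$,

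$$C(p,b)=\max_{B(p,b)}g^\psi+\max_{B(p,b)}(-g^\pi). \tag{9}$$

In particular, $C(P,0)=\Delta_\pi$.

**Step 3: Optimize one move.** Let $(\nu,f)$ be $(\psi,g^\psi)$ or $(\pi,-g^\pi)$. Take $K\in B(p,b)$ and $K'\in B(K,c)$. Both lie in $V$ by the hypothesis on $p,b,c$.

Average (1) over the stationary state law of $\nu$ under $K'$. By stationarity this law equals $\sum_iu_i^\nu(K')K_i'$, and we obtain the performance-difference identity

$$g^\nu(K')-g^\nu(K)=\sum_iu_i^\nu(K')\,(K_i'-K_i)^\top h^\nu(K). \tag{10}$$

The vector $K_i'-K_i$ has zero sum and $\ell_1$ norm at most $c_i$, so

$$\big|(K_i'-K_i)^\top h^\nu(K)\big|\le\tfrac12c_i\operatorname{span}\big(h^\nu(K)\big).$$

Moving mass $c_i/2$ from a state of lowest bias to a state of highest bias attains this bound, with positive sign, in all rows simultaneously. The reverse move attains it with negative sign. Both resulting arrays lie in $V$, so they are kernels in $B(K,c)$. Combining (8) and (10) gives

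$$f(K)+(1-\eta)(w^\nu)^\top c\ \le\ \max_{B(K,c)}f\ \le\ f(K)+(1+\eta)(w^\nu)^\top c. \tag{11}$$

**Step 4: Compose two moves.** We have

$$B(p,b+c)=\bigcup_{K\in B(p,b)}B(K,c).$$

One inclusion is the triangle inequality. For the other, given $K'\in B(p,b+c)$, choose $K_i$ on the segment from $p_i$ to $K_i'$, at distance $\min\{b_i,\|K_i'-p_i\|_1\}$ from $p_i$. Maximizing (11) over $K\in B(p,b)$ now yields

$$(1-\eta)(w^\nu)^\top c\ \le\ \max_{B(p,b+c)}f-\max_{B(p,b)}f\ \le\ (1+\eta)(w^\nu)^\top c.$$

Add these inequalities for the two choices of $(\nu,f)$ and use (9). □

## C PROOF OF THE STOPPING-TIME THEOREM

*Proof of Theorem 4.1.* Work on the event of Lemma A.1, and write $e_i=e_i(N_i(t))$. Both samplers visit every row infinitely often, DCR-TRACK through its forced requests. Hence $e\le b$ at all times, $b\to0$, and $e_i=o(b_i)$ for every row. In particular, for each fixed $\eta$, the applications of Lemma 3.1 below are valid for all large $t$.

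**Step 1: Find the sampling proportions.** Apply (4) with center $\widehat P$, base radii $b-\kappa b_i\mathbf 1_i$, and increment $\kappa b_i\mathbf 1_i$. This gives $|\widehat w_i-w_i|\le\eta w_i$ at all late checks. Thus $\widehat q\to q^\star$, where $q_i^\star=w_i^{2/3}/\sum_jw_j^{2/3}$. Averaging gives $Q(t)/t\to q^\star$.

At each request the deficits sum to one, so an unforced request goes to a row of positive deficit. Immediately afterward that row has $M_i-Q_i<1$. Until its next unforced request, only forced requests can increase this difference, and at most $\sqrt t$ of them occur by time $t$. Since the differences start at zero,

$$M_i(t)-Q_i(t)\le1+\sqrt t\qquad\text{for all }i,t.$$

The differences sum to zero, so each is $O(\sqrt t)$ in absolute value.

Thus $N(t)/t\to q$, with $q=q^\star$ for DCR-TRACK and $q_i=1/d$ for uniform sampling. In both cases $q_i>0$ whenever $w_i>0$. Put

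$$\Gamma=\Big(\sum_{i:\,w_i>0}\frac{w_i}{\sqrt{q_i}}\Big)^2>0.$$

**Step 2: Enclose the observed certificate.** Monotonicity and (7) give, at every time,

$$\Delta_\pi=C(P,0)\ \le\ C(P,b-e)\ \le\ C_t\ \le\ C(P,b+e).$$

Apply (4) with center $P$, base radii zero, and increments $b\pm e$. It shows that $C(P,b\pm e)-\Delta_\pi\sim w^\top(b\pm e)\sim w^\top b$. By (3), $w^\top b\sim2\sqrt{\Gamma(\log t)/t}$.

The stopping buffer is positive and $O(1/t)$. Therefore $X_t=C_t-\Delta_\pi+(1+\sum_iN_i(t))^{-1}$ satisfies

$$X_t>0\ \text{ for every }t,\qquad X_t\sim2\sqrt{\Gamma(\log t)/t}. \tag{12}$$

**Step 3: Compare consecutive checks.** The time $\tau=\tau(\Delta_\pi+m)$ is the first check with $X_t\le m$. It is finite because $X_t\to0$. It tends to infinity as $m\downarrow0$ because every $X_t$ is positive.

For small $m$, let $\tau^-$ be the preceding check, so that $X_\tau\le m<X_{\tau^-}$. Since $\tau^-/\tau\to1$, (12) gives $X_{\tau^-}\sim X_\tau$, and hence

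$$m^2\sim4\Gamma\,\frac{\log\tau}{\tau}.$$

Taking logarithms gives $\log\tau\sim2\log(1/m)$. Substituting back gives $\tau\sim8\Gamma m^{-2}\log(1/m)=\Gamma T_m$.

**Step 4: Evaluate the constants.** For $q=q^\star$ we have $\Gamma=(\sum_iw_i^{2/3})^3$. For $q_i=1/d$ we have $\Gamma=d(\sum_iw_i)^2$. This proves (6). Finally, strict concavity of $x\mapsto x^{2/3}$ gives

$$\frac1d\sum_iw_i^{2/3}\le\Big(\frac1d\sum_iw_i\Big)^{2/3},$$

with equality exactly when all weights are equal. Cubing proves the comparison. □
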